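# Multi-Manifold Modeling of Positive Definite Matrices under Unknown Noise of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that clusters of positive definite matrices survive isotropic noise of any size. Points are drawn from a union of submanifolds, possibly curved and intersecting, of the manifold of $n\times n$ positive definite matrices of determinant one. Each point is then displaced by isotropic noise whose law is unknown, unbounded, and may be chosen for that point by an adversary. When the submanifolds have dimension at most $n-4$, a single procedure recovers their number, dimensions, shapes and densities from a number of samples that does not depend on the noise. Its misclassification rate converges to the exact minimax value. Such recovery is impossible for submanifolds of dimension $n-1$, and it is impossible in Euclidean space, on the sphere and on the Grassmannian. The proof rests on a new uniqueness theorem: a measure on low-dimensional submanifolds is determined by its image on the Furstenberg boundary. A polynomial-time denoising algorithm, whose error bound is also free of the noise, is provided as well.

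## 1 Introduction

Covariance matrices are a common representation of textures, medical images and time series, and collections of them often have few degrees of freedom. Multi-manifold modeling (MMM) describes such a collection as a sample from a union of low-dimensional submanifolds. The task is to find the submanifolds and assign the points to them.

Wang, Slavakis and Lerman (2014) formulated MMM in a Riemannian manifold, with the sphere, the Grassmannian and the positive definite (PD) matrices as the main examples. They proved that two intersecting geodesic submanifolds can be separated when the noise level is a small fraction of a small neighborhood radius. They left open how much noise can be tolerated. The question is pressing for PD matrices, since a covariance matrix estimated from few or heavy-tailed observations is far from its target.

This paper answers the question for isotropic noise. For PD matrices there is no limit on the noise, and nothing about its law has to be known. The reason is curvature: a point thrown arbitrarily far in this space still carries, in its direction at infinity, a fixed amount of information about where it started.

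**Related Work.** Existing guarantees for intersecting submanifolds rely on local geometry. They use local linear approximations (Arias-Castro et al., 2011), local PCA (Arias-Castro et al., 2017), geodesic angles (Wang et al., 2014), angle-constrained graphs (García Trillos et al., 2023; Chen and Li, 2026) or paths of simplices (Chen et al., 2025). All of them assume that the noise is absent or small on the scale of a neighborhood.

Large noise has mostly been studied as a deconvolution problem. Genovese et al. (2012) and Fefferman et al. (2023) estimate one submanifold of a Euclidean space under Gaussian noise. Huckemann et al. (2010) and Haff et al. (2011) estimate densities on the hyperbolic plane and on PD matrices when the noise law is known. Gassiat et al. (2022) and Capitao-Miniconi et al. (2023) allow an unknown Euclidean noise law, provided that it is common to all points, independent of the signal, and splits into independent blocks. None of these guarantees is uniform in the size of the noise.

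Several ingredients below are classical. The removal of the noise in Lemma 5 is a sampling form of the mean value property of Poisson integrals (Furstenberg, 1963). The same principle makes the scatter estimator of Tyler (1987) distribution-free. Our continuation argument is modeled on the proof that a measure on a thin set is determined by its exterior Newtonian potential; see Zalcman (1987) for such inverse problems. Hypergeometric kernels like the one we use occur in harmonic analysis on $SL(m,\mathbb R)/GL(m-1,\mathbb R)$ (van Dijk and Poel, 1986). The use of projections that are injective almost everywhere follows Barański et al. (2020).

**Contributions.** Theorem 1 recovers any finite union of nowhere tangent submanifolds of dimension at most $n-4$, uniformly over all isotropic noise. The submanifolds need not be geodesic. Theorem 2 shows that the resulting misclassification rate is asymptotically minimax, including the constant, and that $n-4$ cannot be replaced by $n-1$. Theorem 3 gives explicit finite-sample bounds and a polynomial-time denoiser.

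On the technical side, the main result is the uniqueness statement of Theorem 4. Ordinary potential theory does not give it. The functions whose means are preserved by all isotropic noise satisfy an overdetermined system of $n-1$ differential equations. Accordingly, uniqueness already fails in dimension $n-1$, although the ambient dimension is about $n^2/2$.

The results have two limitations. The dimensions $n-3$ and $n-2$ remain open. Also, Theorem 1 is a statistical guarantee: its algorithm is an exhaustive search and its rates are not explicit.

## 2 Theoretical Preliminaries

We first describe the data model and then review the required geometry.

### 2.1 MMM with Isotropic Noise

Let $n\ge4$ and let $M$ be the manifold of real symmetric PD $n\times n$ matrices of determinant one, with
$$\operatorname{dist}(x,y)=\|\log(x^{-1/2}yx^{-1/2})\|_F .$$
The determinant is normalized because it is a flat factor of the PD cone, and noise can erase it.

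A *model* consists of compact connected $C^{n,1}$ submanifolds $S_1,\dots,S_K\subset M$, possibly with boundary, and measures $\mu_k=f_k\operatorname{vol}_{S_k}$. The densities $f_k$ are positive and Lipschitz, and $\mu=\sum_k\mu_k$ has mass one. The submanifolds may intersect and may have different dimensions. We only assume that they are nowhere tangent:
$$T_xS_j\ne T_xS_k\qquad\text{for } j\neq k,\ x\in S_j\cap S_k. \tag{1}$$
The *dimension* of the model is $\max_k\dim S_k$.

The labels and clean points $(L_i,X_i)$, $i\le N$, are i.i.d. with $\mathbb P(L_i=k,\,X_i\in A)=\mu_k(A)$. We observe only
$$Y_i=X_i^{1/2}\,O_i\Lambda_iO_i^T\,X_i^{1/2}. \tag{2}$$
Here the $\Lambda_i$ are arbitrary random diagonal elements of $M$. They may depend on each other and on all labels and clean points. The $O_i$ are i.i.d. uniform orthogonal matrices, independent of $(L_j,X_j,\Lambda_j)_{j\le N}$. We call any such mechanism an *isotropic noise*. The displacement $\operatorname{dist}(X_i,Y_i)=\|\log\Lambda_i\|_F$ is unrestricted.

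Examples are uniform noise in a ball of any radius, Riemannian Gaussian noise, and Brownian motion run for any time. Normalized sample covariances of $n$ or more centered elliptical observations with scatter $X_i$ are also covered, with any tails and with sample sizes that vary with $i$.

Wang et al. (2014) instead sample uniformly from a tube around $\bigcup_k S_k$. That model is unsuitable for large noise, because a small cluster closely surrounded by others has no effect on a wide tube.

Given estimated labels $\hat L_i$, let $\operatorname{err}$ be the fraction of indices with $\hat L_i\neq\iota(L_i)$, minimized over injective relabelings $\iota$.

The distance $\mathsf d$ between two models is infinite unless their clusters can be matched with equal dimensions. Otherwise it is the minimum over such matchings of
$$\max_k\,[\,d_H(S_k,S_k')+d_{BL}(\mu_k,\mu_k')\,],$$
where $d_H$ is the Hausdorff distance and $d_{BL}$ is the bounded-Lipschitz distance.

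### 2.2 Basics of Flags and the Poisson Kernel

For a PD matrix $y$, let $\Delta_j(y)$ be its $j$th leading principal minor, with $\Delta_0=1$. Its *pivots* are $b_j(y)=\Delta_j(y)/\Delta_{j-1}(y)$. For a vector $\lambda$ we write
$$y^\lambda=\prod_jb_j(y)^{\lambda_j}.$$
If $u$ is invertible and upper triangular, then $b_j(u^Tyu)=u_{jj}^2b_j(y)$.

The *flag* of an invertible matrix is the chain of subspaces spanned by its first $1,2,\dots,n-1$ columns. The compact manifold of flags is the Furstenberg boundary of $M$. Let $\nu$ be its rotation-invariant probability measure. If $\xi_0\sim\nu$, then $x^{-1/2}\xi_0$ has density
$$P(x,\xi)=\prod_{j=1}^n b_j(O^TxO)^{\,j-(n+1)/2}=\prod_{j<n}\Delta_j(O^TxO)^{-1}, \tag{3}$$
where $O$ is an orthogonal matrix with flag $\xi$.

To see this, write $x^{1/2}O=O'u$, with $O'$ orthogonal and $u$ upper triangular with positive diagonal. Then $u_{jj}^2=b_j(O^TxO)$, and the Jacobian of $x^{1/2}$ at $\xi$ is $\prod_{i>j}u_{ii}/u_{jj}$. For a partial flag the product runs only over pairs in different blocks. Thus the density of a partial flag is obtained from the first product in (3) by averaging the exponents within each block.

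For a compactly supported signed measure $\sigma$ on $M$, put
$$\mathcal P\sigma(\xi)=\int P(x,\xi)\,d\sigma(x).$$
We identify this function with the measure $\mathcal P\sigma\,d\nu$.

## 3 Solutions for the MMM Problem under Arbitrary Isotropic Noise

Section 3.1 defines the statistic on which both of our algorithms are based. Section 3.2 presents the algorithms and their guarantees.

### 3.1 Directional Information at Infinity

Draw independent $n\times n$ standard Gaussian matrices $G_i$, and let
$$\xi_i=\text{the flag of }Y_i^{-1/2}G_i. \tag{4}$$
This amounts to adding an infinite amount of further noise and recording the direction in which the point escapes. Lemma 5 shows that, given $X_i$, the flag $\xi_i$ has density $P(X_i,\cdot)$, whatever the original noise was. The Bayes error for predicting $L_i$ from $\xi_i$ is therefore
$$e_*=1-\int\max_k\mathcal P\mu_k\,d\nu . \tag{5}$$

To compare laws of flags, identify a flag with its tuple of orthogonal projectors and use the norm
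$$\|\rho\|_*^2=\iint e^{-|\xi-\xi'|^2}\,d\rho(\xi)\,d\rho(\xi').$$

### 3.2 Proposed Solutions

#### 3.2.1 Algorithm 1: Theoretical Boundary Clustering (TBC)

There are countably many diffeomorphism types of compact connected manifolds of dimension at most $n-4$. Enumerate them, and fix a metric and a finite atlas on each. Let $\mathcal M_j$ be the set of parametrized models with $K\le j$ such that:

- each $S_k$ is the image of one of the first $j$ manifolds under a matrix-valued map $\varphi_k$ with $C^{n,1}$ norm at most $j$ and a $j$-Lipschitz inverse;
- each $f_k\circ\varphi_k$ is $j$-Lipschitz with values in $[1/j,j]$;
- the *lifts* $\{(x,T_xS_k):x\in S_k\}$ are at mutual distance at least $1/j$, where subspaces are identified with projectors.

These sets are increasing and contain every model of dimension at most $n-4$. By the Arzelà–Ascoli theorem, each is compact for $C^1$ convergence of the $\varphi_k$ and uniform convergence of the $f_k\circ\varphi_k$. Fix a dense sequence in each.

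> **Algorithm 1 (TBC)**
>
> **Input:** $Y_1,\dots,Y_N$. **Output:** a model $(\hat S_k,\hat\mu_k)_k$ and labels $\hat L_i$.
>
> - Compute the flags (4) and their empirical measure $\nu_N$.
> - Find the least $j$ for which the dense sequence of $\mathcal M_j$ contains a model with $\|\mathcal P\hat\mu-\nu_N\|_*<2N^{-1/4}$. Take the first such model. If there is none, take an arbitrary model.
> - Set $\hat L_i=\arg\max_k\mathcal P\hat\mu_k(\xi_i)$.

The algorithm is not given the number of clusters, their dimensions or any property of the noise.

**Theorem 1.** *Consider a model of dimension at most $n-4$. There are $N_0$ and $\varepsilon_N\to0$, depending only on the model, such that the following hold for all $N\ge N_0$ and every isotropic noise.*

*(a) With probability at least $1-N^{-1/2}$, the model returned by TBC is within $\mathsf d$-distance $\varepsilon_N$ of the true one. In particular, the number of clusters and their dimensions are correct.*

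*(b) $\mathbb E\operatorname{err}\le e_*+\varepsilon_N$.*

*(c) Suppose that each $\mu_k$ is uniform on a ball in a totally geodesic submanifold, and restrict the search to such models as in Section 4.6. Then one can take $\varepsilon_N=CN^{-c}$, where $C,c>0$ depend only on the model.*

The proof is in Section 4. The next theorem, proved in Appendix A, shows how little room is left for improvement.

**Theorem 2.** *(a) For every model and every clustering procedure, even one that knows the model and the noise law,*
$$\sup_{\text{isotropic noise}}\mathbb E\operatorname{err}\ \ge\ e_*-\sqrt{K\log(N+1)/(2N)} .$$

*(b) There are two models of dimension $n-1$ with disjoint supports, and an isotropic noise for each, that give the same law of $(Y_1,\dots,Y_N)$ for every $N$.*

Thus, in the range of Theorem 1, the minimax misclassification rate converges to $e_*$. Ignorance of the model and of the noise costs nothing in the limit.

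Theorem 1 has no analog in the other standard ambient spaces. On the sphere and the Grassmannian the uniform law is isotropic about every point, so the data can be independent of the model. In Euclidean space, Gaussian noise with variance tending to infinity makes any two compactly supported models indistinguishable for fixed $N$.

#### 3.2.2 Algorithm 2: Boundary Denoising (BD)

The second algorithm estimates the clean points directly. Let $h=\lfloor n/2\rfloor$, and let $\mathcal C_R$ be the set of traceless symmetric matrices with operator norm at most $R$. For traceless symmetric $H$ define
$$\Psi(H)=\mathbb E\log\det(U^Te^HU),$$
where $U$ is a uniformly random $n\times h$ matrix with orthonormal columns.

> **Algorithm 2 (BD)**
>
> **Input:** $Y_1,\dots,Y_N$, a rank $\ell$ and a bound $R$. **Output:** $\hat X_1,\dots,\hat X_N$.
>
> - Let $\Pi_i$ be the projector onto the orthogonal complement of the $(n-h)$-dimensional member of $\xi_i$. Set $Z_i=\Pi_i-(h/n)I$.
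> - Form the matrix whose rows are the vectorized $Z_i$. Let $\tilde Z_i$ be the rows of its best rank-$\ell$ approximation.
> - Set $\hat X_i=e^{\hat H_i}$, where $\hat H_i$ minimizes $\Psi(H)-\langle H,\tilde Z_i\rangle$ over $\mathcal C_R$.

**Theorem 3.** *Suppose that $\log x\in\mathcal C_R$ for all $x\in S=\bigcup_kS_k$, and that $S$ is covered by $\ell$ balls of radius $\rho_\ell$ centered in $S$. There is a constant $C$, depending only on $R$, such that the following hold.*

*(a) For $N\ge n^2$ and every isotropic noise, BD satisfies*
$$\mathbb E\,\frac1N\sum_i\operatorname{dist}(\hat X_i,X_i)^2\le C\Big(\frac{\ell}{n}+\rho_\ell^2\Big).$$

*(b) For $t>0$ and $\delta=C\big(\rho_\ell+\sqrt{(\log\ell+t)/n}\big)$,*
$$e_*\le\mathbb P\big(X_1\text{ is within }\delta\text{ of a cluster other than its own}\big)+e^{-t}.$$

The proof is in Appendix B. For $d$-dimensional clusters with $\rho_\ell=O(\ell^{-1/d})$, part (a) gives mean squared error $O(n^{-2/(d+2)})$. Part (b), with $t=d\log n$, gives $\delta=O(\sqrt{d\log n/n})$. Hence, as $n$ grows, the errors are confined to a shrinking neighborhood of the intersections, however large the noise is.

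#### 3.2.3 Computational Complexity

Computing the flags takes $O(Nn^3)$ operations. For $N\ge n^2$, the low-rank approximation in BD takes $O(Nn^4)$ operations. By Lemma 10, the last step of BD is a strongly convex program whose gradient has an explicit bounded unbiased estimate. Projected stochastic gradient descent solves it to inverse-polynomial accuracy in polynomial time. We make no efficiency claim for TBC.

## 4 Proof of Theorem 1

The proof has two halves. The flags have a law that does not depend on the noise, and this law determines the model. The second half is the following theorem.

**Theorem 4.** *Let $S_1,\dots,S_J\subset M$ be compact $C^n$ submanifolds of dimension at most $n-4$, in arbitrary relative position. Let $\sigma=\sum_j\sigma_j$, where $\sigma_j$ is a finite signed measure that is absolutely continuous with respect to $\operatorname{vol}_{S_j}$. If $\mathcal P\sigma=0$, then $\sigma=0$.*

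The idea is as follows. By (3), the hypothesis says that $\sigma$ annihilates the functions $(O^TxO)^\lambda$ for one exponent $\lambda$. Fourier inversion would require all exponents. Section 4.3 attaches to $\sigma$ a potential that solves an ultrahyperbolic equation outside a thin set. The potential vanishes by analytic continuation, and this allows two entries of $\lambda$ to move. Section 4.4 repeats the step until the image of $\sigma$ on every sufficiently small block is known. Section 4.5 shows that these blocks separate almost all points. Section 4.6 derives Theorem 1.

### 4.1 Notation and Cited Facts

We write $\mathcal H^k$ for Hausdorff measure and regard tangent vectors to $M$ as symmetric matrices. For a PD matrix $y$ and $w\neq0$, let
$$\pi_w(y)=\frac{yw}{w^Tyw}.$$
The rank of $d\pi_w$ on $T_xS$ equals $\dim\operatorname{span}(\{Aw:A\in T_xS\}\cup\{xw\})-1$. Let $r(x,S)$ be its maximum over $w$. The maximum is attained for almost every $w$, and $r(\cdot,S)$ is lower semicontinuous.

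An exponent $\lambda$ is *null* for $\sigma$ if $\int(g^Txg)^\lambda d\sigma(x)=0$ for all $g\in GL(n,\mathbb R)$. It suffices to check orthogonal $g$. Since $\det x=1$, adding a constant to all entries of $\lambda$ preserves nullity.

We use the following known facts.

**(F1)** Let $f$ be a $C^l$ map from an $a$-dimensional manifold to a Euclidean space, and let $k\ge 0$ be an integer with $a-k\le l$. Then $f(\{\operatorname{rank}df\le k\})$ is $\mathcal H^{k+1}$-null (Federer, 1969, 3.4.3).

**(F2)** If $f$ is Lipschitz, $\mathcal H^d(E)<\infty$ and $0\le r\le d$, then $\mathcal H^{d-r}(E\cap f^{-1}(u))<\infty$ for $\mathcal H^r$-almost every $u$ (Federer, 1969, 2.10.25).

**(F3)** Removing a relatively closed $\mathcal H^{k-1}$-null set from a connected open subset of $\mathbb R^k$ leaves it connected.

**(F4)** Let $\tau$ be a compactly supported signed measure on $p\times p$ PD matrices of determinant one. If $\int(O^TyO)^\lambda d\tau(y)=0$ for all orthogonal $O$ and all $\lambda\in\mathbb C^p$, then $\tau=0$. This is the injectivity of the Helgason–Fourier transform (Helgason, 2008, Chapter III).

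**(F5)** Let $f$ be a continuous subanalytic function on a compact subanalytic set, with nonempty zero set. Then $\operatorname{dist}(\theta,f^{-1}(0))\le C|f(\theta)|^c$ for some $C,c>0$ (Bierstone and Milman, 1988, Theorem 6.4).

### 4.2 Removing the Noise

**Lemma 5.** *For every isotropic noise, the triples $(L_i,X_i,\xi_i)$ are i.i.d., and the conditional density of $\xi_i$ given $(L_i,X_i)$ is $P(X_i,\cdot)$.*

**Proof.** By (2), $Y_i^{-1/2}=X_i^{-1/2}O_i\Lambda_i^{-1/2}O_i'$, where $O_i'$ is an orthogonal matrix determined by $(X_i,O_i,\Lambda_i)$. The matrices $G_i'=O_i'G_i$ are i.i.d. Gaussian and independent of $(L_j,X_j,O_j,\Lambda_j)_j$. Condition on $(L_j,X_j,\Lambda_j,G_j')_j$. The $O_i$ are still independent and uniform, so the flags of $O_i\Lambda_i^{-1/2}G_i'$ are independent with law $\nu$. The claim follows from (3). ∎

### 4.3 Continuation from the Boundary

**Lemma 6.** *Let $m\ge3$, $\gamma=(m-1)/2$, $\alpha,\beta\ge\gamma$ and $\kappa=\alpha-\beta-m/2$. Let $\tau$ be a finite signed measure on a compact set $\mathcal Y$ of $m\times m$ PD matrices. Assume that*
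$$\mathcal K=\{(tyw,w):y\in\mathcal Y,\ t\ne0,\ w\ne0\}\subset\mathbb R^{2m}$$
*is $\mathcal H^{2m-1}$-null. Write $a=v^Ty^{-1}v$ and $b=w^Tyw$, and suppose that*
$$\int a^{-\alpha}b^{-\beta}\,d\tau(y)=0\qquad\text{for all nonzero }v\perp w. \tag{6}$$
*Then, for every $t>0$:*

*(i) equation (6) also holds with $(\alpha+t,\beta+t)$ in place of $(\alpha,\beta)$;*

*(ii) $\int b_1(g^Tyg)^{\kappa-t}\,b_2(g^Tyg)^{t}\,(\det y)^{1/2}\,d\tau(y)=0$ for all $g\in GL(m,\mathbb R)$.*

**Proof.** We construct a potential and show that it vanishes, compute its source, and then convert the result into the two assertions.

**Part I: The potential vanishes.** Work on $\Omega=(\mathbb R^m\setminus\{0\})^2$ and put
$$s=v\cdot w,\qquad z=\frac{s^2}{ab},\qquad \Box=\sum_i\partial_{v_i}\partial_{w_i}.$$
By the Cauchy–Schwarz inequality, $z\le1$, with equality exactly when $v$ is parallel to $yw$. If $H$ is homogeneous of total degree $k$ in $(v,w)$, then direct differentiation gives
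$$\Box(s^jH)=s^j\Box H+j(m+j-1+k)\,s^{j-1}H. \tag{7}$$
Also $\Box(a^{-\alpha}b^{-\beta})=4\alpha\beta\,s\,a^{-\alpha-1}b^{-\beta-1}$. With $c=\alpha+\beta-\gamma+1$, these identities yield
$$\Box(a^{-\alpha}b^{-\beta}z^j)=4s\,a^{-\alpha-1}b^{-\beta-1}\big[(\alpha+j)(\beta+j)z^j-j(j+c-1)z^{j-1}\big].$$

Let $c_j=(\alpha)_j(\beta)_j/((c)_j\,j!)$, where $(\cdot)_j$ is the rising factorial. For $0<T\le 1$ define
$$F(z)=\sum_jc_jz^j,\qquad F_1(z)=\sum_j(\alpha+j)(\beta+j)c_jz^j,\qquad \Gamma_T=a^{-\alpha}b^{-\beta}F(Tz).$$
Summing the last identity with weights $c_jT^j$ gives, wherever $Tz<1$,
$$\Box\Gamma_T=4s\,a^{-\alpha-1}b^{-\beta-1}(1-T)F_1(Tz). \tag{8}$$

The set $\mathcal K$ is closed in $\Omega$ and disjoint from $\{s=0\}$. On $\Omega\setminus\mathcal K$, the potential $V(v,w)=\int\Gamma_1\,d\tau(y)$ is real analytic and homogeneous of degree $-2\alpha-2\beta$, and it satisfies $\Box V=0$. By (6), it vanishes on the smooth hypersurface $\{s=0\}$.

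Suppose that $V$ is not identically zero near some point of this hypersurface. Then locally $V=s^jH$, where $j\ge1$ and $H$ is analytic and not identically zero on $\{s=0\}$. Apply (7) with $k=-2\alpha-2\beta-2j$, divide by $s^{j-1}$ and set $s=0$. This gives
$$j\,(2\gamma-2\alpha-2\beta-j)\,H=0\quad\text{on }\{s=0\}.$$
The coefficient is negative, which is a contradiction. Hence $V$ vanishes on an open set. By (F3), $V=0$ on all of $\Omega\setminus\mathcal K$.

**Part II: The source of the potential.** Fix $y$ and $w$. On $\{s>0\}$ use the coordinates $v=s(\pi_w(y)+u)$ with $u\in w^\perp$. Let $Q(u)=b\,u^Ty^{-1}u$, a quadratic form on $w^\perp$. Then
$$ab=s^2(1+Q(u)),\qquad dv=|w|^{-1}s^{m-1}\,ds\,du,\qquad \det Q=\frac{b^m}{|w|^2\det y}. \tag{9}$$

The coefficients $c_j$ are asymptotic to a positive multiple of $j^{\gamma-2}$. This has two consequences.

First, $F(z)\le C(1-z)^{1/2-\gamma}$. Since $1-z=Q/(1+Q)$ and $\dim w^\perp=2\gamma$, the kernel $\Gamma_1$ is locally integrable on $\{s>0\}$, uniformly in $y\in\mathcal Y$. Moreover, $\Gamma_T$ increases to $\Gamma_1$ as $T\uparrow1$.

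Second, $(1-z)^{\gamma+1}F_1(z)$ is bounded and has a positive limit at $z=1$.

Put $\epsilon=1-T$, so that $1-Tz=(\epsilon+Q)/(1+Q)$. The substitution $u=\sqrt\epsilon\,u'$ shows that the measures $\epsilon(\epsilon+Q(u))^{-\gamma-1}du$ have total mass $C(\det Q)^{-1/2}$ and concentrate at $u=0$ as $\epsilon\to0$. Now test (8) against $\psi\in C_c^\infty(\{s>0\})$ and let $T\uparrow1$. Using (9), we get
$$\int\Gamma_1\,\Box\psi\,dv\,dw=C'\iint\psi(s\pi_w(y),w)\,s^{m-2\alpha-2}\,b^{\kappa}(\det y)^{1/2}\,ds\,dw,$$
where $C'>0$ depends only on $m,\alpha,\beta$.

Integrate this identity against $\tau$. The left side vanishes, since $V=0$ almost everywhere. Choose $\psi(v,w)=\phi(v/s)\chi_1(s)\chi_2(w)$ with arbitrary cutoffs $\chi_1,\chi_2$. By continuity in $w$,
$$\int\phi(\pi_w(y))\,b^\kappa(\det y)^{1/2}\,d\tau(y)=0 \tag{10}$$
for every $w\ne0$ and every smooth $\phi$.

**Part III: Conversion.** For $\eta\in\mathbb R^m$ write $y_{11}=w^Tyw$, $y_{12}=\eta^Tyw$ and $y_{22}=\eta^Ty\eta$. Let
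$$I_{i,l}(w,\eta)=\int y_{11}^{\kappa-i-l}\,y_{12}^i\,y_{22}^l\,(\det y)^{1/2}\,d\tau .$$
By (10), $I_{i,0}=0$ for all $i\geq 0$. Differentiation gives
$$(\eta\cdot\nabla_w)I_{i+1,l}=2(\kappa-i-l-1)I_{i+2,l}+(i+1)I_{i,l+1}.$$
By induction on $l$, all $I_{i,l}$ vanish. Put $D(\eta)=y_{22}/y_{11}-(y_{12}/y_{11})^2$. Polynomial approximation shows that
$$\int\phi(D(\eta))\,b^\kappa(\det y)^{1/2}\,d\tau=0 \tag{11}$$
for every continuous $\phi$. If $w$ and $\eta$ are the first two columns of $g$, then $b=b_1(g^Tyg)$ and $D(\eta)=b_2(g^Tyg)/b_1(g^Tyg)$. This proves (ii).

By the Schur complement formula, the matrix of $D$ on $w^\perp$ is the inverse of the matrix of $Q$. Hence, for $v\perp w$,
$$\int_{w^\perp}e^{-D(\eta)+2i\eta\cdot v}\,d\eta=\pi^\gamma(\det Q)^{1/2}e^{-ab}.$$
Together with (9) and (11), this gives $\int b^{\alpha-\beta}e^{-ab}\,d\tau=0$. Replace $v$ by $\sqrt\theta\,v$ and integrate against $\theta^{\alpha+t-1}d\theta$ over $(0,\infty)$. The result is (i). ∎

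### 4.4 From One Exponent to All Small Blocks

The next lemma is the usual intertwining relation for spherical eigenfunctions. We include its short proof.

**Lemma 7.** *Suppose that $\lambda$ is null and $\lambda_{j+1}-\lambda_j\notin\mathbb Z$. Then replacing $(\lambda_j,\lambda_{j+1})$ by $(\lambda_{j+1}-\frac12,\lambda_j+\frac12)$ gives a null exponent.*

**Proof.** Rotate columns $j$ and $j+1$ of $g$ by the angle $\theta/2$. The other pivots of $g^Txg$ and the product $b_jb_{j+1}$ do not change. Moreover,
$$(b_{j+1}/b_j)^{1/2}=\frac{1-|\zeta|^2}{|e^{i\theta}-\zeta|^2}$$
for a point $\zeta=\zeta(x,g)$ of the unit disk. In $(g^Txg)^\lambda$ this factor is raised to the power $z=\lambda_{j+1}-\lambda_j$. The proposed replacement changes $z$ to $1-z$ and nothing else.

For $l\ge0$, the coefficient of $e^{-il\theta}$ in the $z$th power is
$$\frac{(z)_l}{l!}\,\zeta^l\cdot(1-|\zeta|^2)^z\,{}_2F_1(z,z+l;l+1;|\zeta|^2).$$
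The coefficient of $e^{il\theta}$ is the same with $\bar\zeta$ in place of $\zeta$. By Euler's transformation, the expression after the dot is invariant under $z\mapsto1-z$. Since $(z)_l\neq0$, the vanishing of all integrated Fourier coefficients for $z$ implies their vanishing for $1-z$. ∎

**Proposition 8.** *In the setting of Theorem 4, let $0\le r\le n-4$ and $p=n-r-1$. Suppose that $\mathcal P\sigma=0$ and that each $\sigma_j$ is carried by the compact set $E_j=\{x\in S_j:r(x,S_j)\le r\}$. Then there is $\omega\in\mathbb R$ such that*
$$\int f(Z^TxZ)\,d\sigma(x)=0$$
*for every $n\times p$ matrix $Z$ of rank $p$ and every continuous function $f$ on $p\times p$ PD matrices that is homogeneous of degree $\omega$.*

**Proof.** Set $m=n-p+2=r+3$ and $\gamma=(m-1)/2$. Fix $g\in GL(n,\mathbb R)$. Let $y(x)$ be the $m\times m$ Schur complement of the leading $(p-2)\times(p-2)$ block of $x'=g^Txg$. Its pivots are the last $m$ pivots of $x'$.

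We first check the thinness assumption of Lemma 6. With
$$W=g\begin{pmatrix}-(x_{11}')^{-1}x_{12}'\\ I\end{pmatrix},$$
we have $y=W^TxW$ and $dy(A)=W^TAW$. For $x\in E_j$ and $w\neq 0$, the vectors $xWw$ and $AWw$, $A\in T_xS_j$, span a space of dimension at most $r+1$. Hence the map
$$(x,t,w)\mapsto(t\,y(x)w,\,w)$$
on $S_j\times\mathbb R\times(\mathbb R^m\setminus\{0\})$ has rank at most $m+r+1=2m-2$ whenever $x\in E_j$. The dimension of its domain exceeds $2m-2$ by less than $n$. By (F1), the set $\mathcal K$ associated with $\mathcal Y=y(\bigcup_jE_j)$ is $\mathcal H^{2m-1}$-null.

Now suppose that
$$\lambda=(\lambda_1,\dots,\lambda_{p-2},-\beta,0,\dots,0,\alpha),\qquad\alpha,\beta\ge\gamma, \tag{12}$$
is null. Let $\tau$ be the image of $\prod_{j\le p-2}b_j(x')^{\lambda_j}\,\sigma$ under $y$.

Multiplying $g$ on the right by $\operatorname{diag}(I,g_1)$ keeps the first $p-2$ pivots and replaces $y$ by $g_1^Tyg_1$. The first and last pivots of that matrix are $w^Tyw$ and $1/(v^Ty^{-1}v)$, where $w=g_1e_1$ and $v=g_1^{-T}e_m$. Every pair of nonzero orthogonal vectors arises in this way. Thus the nullity of (12) is equivalent to (6) for all $g$. Lemma 6 shows that, for every $t>0$, the following exponents are null:
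$$(\lambda_1,\dots,\lambda_{p-2},\,-\beta-t,\,0,\dots,0,\,\alpha+t), \tag{13}$$
$$(\lambda_1,\dots,\lambda_{p-2},\,\kappa-t+\tfrac12,\,t+\tfrac12,\,\tfrac12,\dots,\tfrac12). \tag{14}$$
Both operations preserve the sum of the entries, as does Lemma 7.

To start, project the identity $\mathcal P\sigma=0$ to the partial flags with dimensions $1,\dots,p-1,n-1$. By Section 2.2, after subtracting a constant from all entries, the exponent
$$(-\gamma-(p-2),\,\dots,\,-\gamma-1,\,-\gamma,\,0,\dots,0,\,\gamma)$$
is null. It has the form (12).

Perform $p-2$ rounds. In round $i$, apply (13) with a parameter $t_i>0$, and then move entry $p-1$ to the first position by repeated use of Lemma 7. All swaps are allowed if none of the numbers $2t_i$ and $2(t_i-t_{i'})$, $i\ne i'$, is an integer. After round $i$, entry $p-1$ equals $-\gamma-i/2$ and the last entry exceeds $\gamma$. The form (12) is therefore maintained. After the last round, the first $p-2$ entries equal $-t_{p-2},\dots,-t_1$ up to fixed additive constants.

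Finally, apply (14) and subtract $\frac12$ from all entries. We obtain null exponents $(\lambda_1,\dots,\lambda_p,0,\dots,0)$ that fill a subset of positive measure of a real hyperplane $\sum_{j\le p}\lambda_j=\omega$. The defining integrals are entire in $\lambda$, so every point of the complex hyperplane is null.

Apply (F4) to the image of $\det(Z^TxZ)^{\omega/p}\sigma$ under $x\mapsto Z^TxZ/\det(Z^TxZ)^{1/p}$. This image is zero, which is the assertion. ∎

### 4.5 Conclusion of Theorem 4

When $r$ is large, Proposition 8 only controls small blocks, but the fibers of $\pi_w$ are then small too. The two effects balance. The following lemma is used to separate the points within a fiber.

**Lemma 9.** *Let $q\ge1$ and let $\mathcal A$ be an $\mathcal H^q$-null set of nonzero symmetric $n\times n$ matrices. For almost every $(z_1,\dots,z_q)\in\mathbb R^{nq}$, no $A\in\mathcal A$ satisfies $z_i^TAz_i=0$ for all $i$.*

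**Proof.** Suppose that $z^TAz=0$ and $A\ne0$. If $Az\ne0$, this equation has nonzero gradient in $z$. If $Az=0$, use instead the equation $(Az)_l=0$ for a nonzero row $l$ of $A$. By the implicit function theorem, all solutions $(A,z_1,\dots,z_q)$ lie on countably many smooth graphs that express $(z_1,\dots,z_q)$ in terms of $A$ and $(n-1)q$ free coordinates. The set $\mathcal A\times\mathbb R^{(n-1)q}$ is $\mathcal H^{nq}$-null, and so are its images under locally Lipschitz maps. ∎

**Proof of Theorem 4.** Put $d=n-4$ and $E=\bigcup_jS_j$, so that $\mathcal H^d(E)<\infty$. We use downward induction on $r$. Assume that each $\sigma_j$ is carried by $\{r(\cdot,S_j)\le r\}$, which is true for $r=d$. Let $\sigma^{\rm top}$ be the sum of the restrictions of the $\sigma_j$ to the sets $\{r(\cdot,S_j)=r\}$. It suffices to prove that $\sigma^{\rm top}=0$. We can then discard these restrictions and pass to $r-1$, and the case $r=0$ gives $\sigma=0$.

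*Isolating $\sigma^{\rm top}$.* By Fubini's theorem, there is $w\neq 0$ such that, for all $j$, the rank of $d\pi_w$ on $T_xS_j$ is $r$ at almost every point of $\{r(\cdot,S_j)=r\}$. Near such a point, some $r$ coordinates of $\pi_w$ form a submersion. By absolute continuity, $|\sigma^{\rm top}|$ gives no mass to the preimage under $\pi_w$ of an $\mathcal H^r$-null set.

By (F1) and (F2), there is an $\mathcal H^r$-null Borel set $B$ that contains the images $\pi_w(\{r(\cdot,S_j)<r\})$ and all $u$ with $\mathcal H^{d-r}(E\cap\pi_w^{-1}(u))=\infty$. For $r=0$ take $B=\emptyset$. It follows that $\sigma^{\rm top}$ is the restriction of $\sigma$ to $E'=E\setminus\pi_w^{-1}(B)$.

*Its images vanish.* Let $q=p-2=d-r+1$. For $z=(z_1,\dots,z_q)\in\mathbb R^{nq}$ define
$$\Theta_z(x)=\Big(\pi_w(x),\ \frac{z_1^Txz_1}{w^Txw},\dots,\frac{z_q^Txz_q}{w^Txw}\Big).$$
For $\eta\in\mathbb R^n$ and $\theta\in\mathbb R^q$, the function $(w^Txw)^\omega\exp(i(\eta,\theta)\cdot\Theta_z(x))$ is homogeneous of degree $\omega$. It depends only on the restriction of the quadratic form $x$ to the span of $w,\eta,z_1,\dots,z_q$, which has dimension at most $p$. By Proposition 8, its integral against $\sigma$ is zero.

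By Fourier uniqueness, the image of $(w^Txw)^\omega\sigma$ under $\Theta_z$ vanishes. Restricting the first component to the complement of $B$ shows that the image of $(w^Txw)^\omega\sigma^{\rm top}$ vanishes too.

*Some $\Theta_z$ is injective almost everywhere.* Fix $x\in E'$ and consider
$$\mathcal A=\Big\{\frac{x}{w^Txw}-\frac{x'}{w^Tx'w}:\ x'\in E\setminus\{x\},\ \pi_w(x')=\pi_w(x)\Big\}.$$
These matrices are nonzero because $\det x=\det x'=1$. The set $\mathcal A$ has finite $\mathcal H^{q-1}$ measure, so it is $\mathcal H^q$-null. By Lemma 9, for almost every $z$ no other point of $E$ has the same image as $x$ under $\Theta_z$.

The set of pairs $(x,z)\in E\times\mathbb R^{nq}$ for which another such point exists is $\sigma$-compact, and hence Borel. By Fubini's theorem, some $\Theta_z$ is injective on a Borel set of full $|\sigma^{\rm top}|$ measure. An injective Borel map cannot send a nonzero signed measure to zero. Therefore $\sigma^{\rm top}=0$. ∎

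### 4.6 Conclusion of Theorem 1

**Identifiability.** If two models of dimension at most $n-4$ satisfy $\mathcal P\mu=\mathcal P\mu'$, then $\mu=\mu'$ by Theorem 4. We check that $\mu$ determines the clusters.

Let $\mu^{(e)}$ be the sum of the $\mu_k$ with $\dim S_k=e$. It is absolutely continuous with respect to $\mathcal H^e$ and carried by a set of finite $\mathcal H^e$ measure. A decomposition of $\mu$ into parts with these properties is unique.

Call a point of $\operatorname{supp}\mu^{(e)}$ regular if this support is an $e$-dimensional $C^1$ manifold without boundary near the point. By (1), a regular point lies in only one $e$-dimensional cluster, and regular points are dense in each such cluster. Attach the tangent space to each regular point and take the closure. The result is the disjoint union of the lifts of these clusters, which are compact and connected. Its components determine the $S_k$. The densities $f_k$ are determined at regular points, and hence everywhere by continuity.

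**Proof of (a).** Suppose that the true model lies in $\mathcal M_{j_0}$. By Lemma 5, the flags are i.i.d. with law $\mathcal P\mu$, so $\mathbb E\|\nu_N-\mathcal P\mu\|_*^2\le1/N$. With probability at least $1-N^{-1/2}$, we thus have $\|\nu_N-\mathcal P\mu\|_*\le N^{-1/4}$. On this event TBC returns a model in $\mathcal M_{j_0}$ with
$$\|\mathcal P\hat\mu-\mathcal P\mu\|_*\le3N^{-1/4}. \tag{15}$$
The left side is continuous on the compact set $\mathcal M_{j_0}$. By identifiability, it vanishes only at parametrizations of the true model. Hence the supremum of the $\mathsf d$-distance to the true model, over all members of $\mathcal M_{j_0}$ that satisfy (15), tends to zero. This supremum does not involve the noise.

**Proof of (b).** Since $P$ is smooth, on the same event and after relabeling we have $\sup|\mathcal P\hat\mu_k-\mathcal P\mu_k|\le C\varepsilon_N$. The output of TBC is a function of the flags. Given all flags, the probability that $L_i=k$ is $\mathcal P\mu_k(\xi_i)/\mathcal P\mu(\xi_i)$, and $\mathcal P\mu$ is bounded below. The chosen label therefore has conditional probability within $C\varepsilon_N$ of the largest one. This gives $\mathbb E\operatorname{err}\le e_*+C\varepsilon_N+N^{-1/2}$, and it remains to enlarge $\varepsilon_N$.

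**Proof of (c).** A ball in a totally geodesic submanifold is the image of the unit ball under
$$u\mapsto x^{1/2}\exp\Big(\rho\sum_iu_iA_i\Big)x^{1/2}.$$
Here the $A_i$ are orthonormal traceless symmetric matrices whose span is closed under $[\cdot,[\cdot,\cdot]]$. These are algebraic conditions.

Replace $\mathcal M_j$ by the set of parameters $\theta$ of models with at most $j$ uniform balls of dimension at most $n-4$. Require that the centers have norm at most $j$, the radii and weights lie in $[1/j,j]$, and the lifts are $1/j$-separated. This set is a finite union of compact subanalytic sets. On each of them, $\theta\mapsto\|\mathcal P\mu_\theta-\mathcal P\mu\|_*^2$ is real analytic, and the model is Lipschitz in $\theta$ with respect to $\mathsf d$. By identifiability, every zero of this function represents the true model. Now (F5) and (15) give $\varepsilon_N\le CN^{-c}$. ∎

## 5 Conclusions

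For PD matrices, small noise is a requirement of local methods and not of the MMM problem itself. Every isotropic noise can be converted into one known channel to the flag manifold. That channel loses no information about models of dimension at most $n-4$, and its Bayes error is the exact limiting minimax misclassification rate. It remains to settle the dimensions $n-3$ and $n-2$, to find explicit rates in Theorem 1, and to attain $e_*$ in polynomial time. Theorem 2(b) suggests a conjecture for other symmetric spaces of noncompact type: the critical dimension should be the least dimension of a nontrivial isotropy orbit.

## Appendix A Proof of Theorem 2

**Proof of (a).** We construct noise under which $Y_i$ is asymptotically no more informative than a flag. Let $t_1(x,y)\ge\dots\ge t_n(x,y)$ be the logarithms of the eigenvalues of $xy^{-1}$. For $T>0$ define a probability density with respect to the Riemannian volume by
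$$p_T(x,y)=c_T\prod_{j<n}e^{-(t_1+\dots+t_j)}\,\mathbf 1\{T\le t_j-t_{j+1}\le2T\}.$$
Drawing $Y_i\sim p_T(X_i,\cdot)$ independently is an isotropic noise.

Write $y^{-1}=Oe^{\operatorname{diag}t}O^T$ with $t=t(I,y)$, and let $\xi(y)$ be the flag of $O$. In these coordinates the volume is proportional to
$$\prod_{i<j}\sinh\frac{t_i-t_j}2\,dt\,dO.$$
Since $\sum_i t_i=0$, we have $\sum_{i<j}(t_i-t_j)/2=\sum_{j<n}(t_1+\dots+t_j)$. Under $p_T(I,\cdot)$ the flag $\xi(y)$ has law $\nu$, and the density of the gaps $t_j-t_{j+1}$ is $1+o(1)$ times the uniform density on $[T,2T]^{n-1}$.

Let $x$ range over a compact set. Then $|t_j(x,y)-t_j(I,y)|\le C$. Hence, outside a set of $p_T(I,\cdot)$-probability $o(1)$, the indicators in $p_T(x,y)$ equal one.

Furthermore, $\exp(t_1(x,y)+\dots+t_j(x,y))$ is the top eigenvalue of $\wedge^j(x^{1/2}y^{-1}x^{1/2})$. As the gaps grow, the difference between $\wedge^jy^{-1}/\|\wedge^jy^{-1}\|$ and the projector onto the wedge product of the first $j$ columns of $O$ tends to zero. By (3), outside the exceptional set,
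$$\frac{p_T(x,y)}{p_T(I,y)}=P(x,\xi(y))+o(1)$$
uniformly.

Both $p_T(x,y)$ and $P(x,\xi(y))\,p_T(I,y)$ are probability densities in $y$, and $P$ is bounded. Their $L^1$ distance therefore tends to zero, uniformly in $x$. It follows that the Bayes error
$$e_T=1-\int\max_k\int p_T(x,y)\,d\mu_k(x)\,dy$$
tends to $e_*$.

Given the data and the randomness of the procedure, the true labels are independent. For each fixed relabeling, the conditional mean error is at least the average conditional Bayes error. At most $(N+1)^K$ relabelings have distinct effects. Hoeffding's lemma and the maximal inequality give
$$\mathbb E\operatorname{err}\ge e_T-\sqrt{K\log(N+1)/(2N)}.$$
Now let $T\to\infty$.

**Proof of (b).** For $t>0$ let $S_t\subset M$ consist of the matrices with eigenvalues $e^{(n-1)t},e^{-t},\dots,e^{-t}$. It is an embedded projective space of dimension $n-1$, and the sets $S_t$ are pairwise disjoint.

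Let $X$ and $X'$ be independent and uniform on $S_t$ and $S_{t'}$, where $t\ne t'$. The matrices $X^{1/2}X'X^{1/2}$ and $X'^{1/2}XX'^{1/2}$ have the same eigenvalues, and both laws are invariant under orthogonal conjugation. Hence the laws coincide. The first matrix is an isotropically corrupted sample from $S_t$, and the second is one from $S_{t'}$. ∎

## Appendix B Proof of Theorem 3

In this appendix, constants depend only on $R$ and unmarked norms are Frobenius norms. On $\mathcal C_R$ we have the standard bounds
$$\|H-H'\|\le\operatorname{dist}(e^H,e^{H'})\le e^R\|H-H'\|.$$
By Lemma 5, given the clean points, the $\Pi_i$ are independent. If $X_i=e^H$, then $\Pi_i$ is distributed as the projector $\Pi$ onto $e^{H/2}\mathcal V$, where $\mathcal V$ is a uniform $h$-dimensional subspace.

**Lemma 10.** *On $\mathcal C_R$, the function $\Psi$ is $c$-strongly convex, its gradient is $1$-Lipschitz, and $\nabla\Psi(H)=\mathbb E\Pi-(h/n)I$. Moreover, for every matrix $A$,*
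$$\mathbb E\exp\langle\Pi-\mathbb E\Pi,A\rangle\le\exp(C\|A\|^2/n).$$

**Proof.** The map $\mathcal V\mapsto e^{H/2}\mathcal V$ is $e^R$-bi-Lipschitz on the Grassmannian. The last assertion thus follows from concentration of Lipschitz functions on $SO(n)$, which gives sub-Gaussian variance $C/n$ for a $1$-Lipschitz function (Meckes, 2019, Chapter 5).

Let $H$ and $D$ be traceless and diagonal. The first two derivatives of $\log\det(U^Te^{H+tD}U)$ at $t=0$ are $\operatorname{tr}(\Pi D)$ and $\|(I-\Pi)D\Pi\|^2$. Both $\nabla\Psi(H)$ and $\mathbb E\Pi$ are diagonal by sign symmetry. This gives the gradient formula for diagonal $H$, and orthogonal invariance gives it in general.

The second derivative is at most $\|D\|^2$. It equals four times the squared speed of the curve $e^{H/2}e^{tD/2}\mathcal V$. It is therefore at least $e^{-2R}\|(I-\Pi_0)D\Pi_0\|^2$, where $\Pi_0$ projects onto $\mathcal V$. The traceless symmetric matrices form an irreducible representation of $O(n)$, so Schur's lemma gives
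$$\mathbb E\|(I-\Pi_0)D\Pi_0\|^2=\frac{h(n-h)}{(n-1)(n+2)}\|D\|^2\ge\frac15\|D\|^2 .$$

An orthogonally invariant function is convex if its restriction to diagonal matrices is convex (Davis, 1957; Lewis, 1996). Apply this on $\mathcal C_R$ to $\Psi-\frac c2\|H\|^2$ and to $\frac12\|H\|^2-\Psi$, with $c=e^{-2R}/5$. ∎

**Proof of (a).** Condition on the clean points and put $H_i=\log X_i$. Write the data matrix of BD as $\mathbf Z=\mathbf F+\mathbf E$, where $\mathbf F$ has rows $\nabla\Psi(H_i)$. The rows of $\mathbf E$ are independent, centered and sub-Gaussian with variance $C/n$. A union bound over nets of the two unit spheres gives
$$\mathbb E\|\mathbf E\|_{\rm op}^2\le C(N+n^2)/n .$$

Moving each $X_i$ to the center of a covering ball produces a matrix $\mathbf F'$ of rank at most $\ell$ with $\|\mathbf F-\mathbf F'\|\le\sqrt N\rho_\ell$. The optimality of the rank-$\ell$ approximation $\tilde{\mathbf Z}$ gives
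$$\|\tilde{\mathbf Z}-\mathbf F'\|^2\le2\langle\mathbf Z-\mathbf F',\tilde{\mathbf Z}-\mathbf F'\rangle\le2\big(\sqrt{2\ell}\,\|\mathbf E\|_{\rm op}+\sqrt N\rho_\ell\big)\|\tilde{\mathbf Z}-\mathbf F'\| .$$
Hence $\mathbb E\|\tilde{\mathbf Z}-\mathbf F\|^2\le CN(\ell/n+\rho_\ell^2)$ for $N\ge n^2$. Strong convexity and the optimality of $\hat H_i$ give $c\|\hat H_i-H_i\|\le\|\tilde Z_i-\nabla\Psi(H_i)\|$. Squaring and summing over $i$ proves (a).

**Proof of (b).** Since $e_*$ is the Bayes error for $\xi_1$, it suffices to exhibit one rule based on $Z_1$. Let $\hat x$ minimize $\|Z_1-\nabla\Psi(\log x)\|$ over the $\ell$ centers, and output the label of a cluster that contains $\hat x$.

Let $x'$ be a center within $\rho_\ell$ of $X_1$, and put $u=\nabla\Psi(\log\hat x)-\nabla\Psi(\log x')$. The choice of $\hat x$ implies
$$\|u\|^2\le2\rho_\ell\|u\|+2\langle Z_1-\nabla\Psi(H_1),u\rangle .$$
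Given $X_1$, the vector $u$ takes at most $\ell$ values. By Lemma 10, with probability at least $1-e^{-t}$,
$$\|u\|\le2\rho_\ell+C\sqrt{(\log\ell+t)/n}.$$
Strong convexity then gives $\operatorname{dist}(\hat x,X_1)\le\delta$. On this event the rule errs only if $X_1$ is within $\delta$ of another cluster. ∎
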